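\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{A short proof of input--to--state stability for physics--guided neural network feedforward controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedforward controller that reuses its own past outputs needs a stability certificate before it can be run on a machine. Bolderman et al.\ gave one for physics--guided neural networks (PGNNs) made of a stable linear layer and a globally Lipschitz neural layer that vanishes at the origin: the controller is input--to--state stable if its Lipschitz bound satisfies a scalar inequality built from a Lyapunov equation. Their proof completes three squares, takes two auxiliary parameters sufficiently small, and relies on a general Lyapunov theorem. We prove the same theorem, under the same hypotheses, in a few lines and directly from the definition of input--to--state stability. With the reference set to zero, one step of the controller shrinks the Lyapunov norm of the state, and the reference is then restored by the triangle inequality. No auxiliary parameter and no external stability result is used. Under the same inequality, the argument also gives an explicit decay rate, a linear gain and incremental stability.
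\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}
Precision motion systems owe much of their tracking accuracy to feedforward control, in which a model of the inverse dynamics converts the reference into an actuator command. Physics--guided neural networks (PGNNs) form this model as the sum of a physical model and a neural network (NN), so that effects missing from the former can be learned from data~\cite{Bolderman2023}. If the model depends on earlier commands, the controller is a nonlinear recursion, and a bounded reference may produce an unbounded command.

Input--to--state stability (ISS)~\cite{Jiang2001} excludes such behaviour. Conditions on the weights that imply ISS or its incremental version were obtained for autoregressive NN models in~\cite{Bonassi2021} and for a class of recurrent NNs in~\cite{DAmico2022}. For PGNNs with a stable linear physical model, Bolderman et al.\ proved an ISS condition~\cite[Theorem~4.1]{Bolderman2023}, which is the main theorem of their paper and the subject of the present one. All three works estimate the increment of a quadratic function with the input inside the square. The resulting cross terms are separated with adjustable weights, and a Lyapunov theorem for ISS or incremental ISS concludes the argument.

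Other classical tools are available. Margins for perturbed linear discrete--time systems have long been derived from the Lyapunov equation, see, e.g.,~\cite{Sezer1988, Kolla1989}, and Sezer and \v{S}iljak~\cite{Sezer1988} consider both quadratic and norm--like Lyapunov functions. It is also well known that exponential stability of an unforced Lipschitz system gives robustness to inputs, see~\cite{Scokaert1997} and~\cite[Lemma~4.6]{Khalil2002}, and contraction theory expresses this through norm estimates~\cite{Bullo2024}. Recently, contraction of discrete--time Lur'e systems in a weighted Euclidean norm was certified by a matrix inequality with a multiplier in~\cite[Lemma~3]{Gokhale2026}.

This paper uses the norm viewpoint to shorten the proof of~\cite[Theorem~4.1]{Bolderman2023} without changing its hypotheses, namely a stable linear layer, a globally Lipschitz NN that vanishes at the origin, and the inequality~\eqref{eq:Condition} below. We split the NN output into its value at zero reference and a remainder. The first part is estimated in the squared Lyapunov norm, which retains the whole stability margin. The second part is estimated in the norm itself, where no cross terms arise.

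\begin{remark}
The ISS condition and the expansion of the quadratic form are due to~\cite{Bolderman2023}, and the tools recalled above are not new. Relative to~\cite[Appendix~C]{Bolderman2023}, the only earlier proof of this theorem that we know, the contributions are: $i)$~a shorter proof, free of auxiliary parameters and of cited stability theorems; $ii)$~an explicit exponential bound on the state; $iii)$~under the same condition, the same bound for the difference of two solutions, for which the NN need not vanish at the origin.
\end{remark}

Sec.~\ref{sec:Preliminaries} describes the controller and the problem. Sec.~\ref{sec:Stability} states the theorem and two consequences of its proof. Sec.~\ref{sec:Validation} evaluates the bounds on two examples, and Sec.~\ref{sec:Conclusions} concludes. Proofs are placed in the appendices, and~\ref{app:Theorem} contains the entire proof of the theorem.

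\section{Preliminaries}
\label{sec:Preliminaries}
\subsection{PGNN feedforward control preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ acts entry by entry. For a symmetric matrix $P \succ 0$ with extreme eigenvalues $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, the norm $\|x\|_P := (x^T P x)^{1/2}$ satisfies
\begin{equation}
    \label{eq:Norms}
    \lambda_{\min}(P) \|x\|^2 \leq \|x\|_P^2 \leq \lambda_{\max}(P) \|x\|^2 .
\end{equation}

Let $v(k) \in \mathbb{R}^m$ collect the reference samples used at time $k \in \mathbb{Z}_{\geq 0}$, and let $x(k) := [u_{\textup{ff}}(k-1), \ldots, u_{\textup{ff}}(k-n)]^T$ collect the last $n \geq 1$ feedforward commands. The controller studied in~\cite[Sec.~4]{Bolderman2023} is
\begin{equation}
    \label{eq:PGNN}
    u_{\textup{ff}}(k) = \theta_r^T v(k) + \theta_u^T x(k) + f \big( v(k), x(k) \big),
\end{equation}
where $\theta_r \in \mathbb{R}^m$ and $\theta_u \in \mathbb{R}^n$ define the physical model and $f : \mathbb{R}^m \times \mathbb{R}^n \rightarrow \mathbb{R}$ is the trained NN. In~\cite{Bolderman2023}, the vectors $v$ and $x$ are called $\phi_r$ and $\phi_{u_{\textup{ff}}}$, with $m = n_a+1$ and $n = n_b-1$. In state--space form,~\eqref{eq:PGNN} reads
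\begin{equation}
    \label{eq:StateSpace}
    \begin{split}
    x(k+1) &= A x(k) + B \Big( \theta_r^T v(k) + f \big( v(k), x(k) \big) \Big), \\
    u_{\textup{ff}}(k) &= B^T x(k+1),
    \end{split}
\end{equation}
where $B := [1, 0, \ldots, 0]^T$ and $A x := [\theta_u^T x, x_1, \ldots, x_{n-1}]^T$.

\begin{definition}[ISS~\cite{Jiang2001}]
\label{def:ISS}
    The system~\eqref{eq:StateSpace} is ISS if there are a $\mathcal{KL}$--function $\psi$ and a $\mathcal{K}$--function $\sigma$ such that, for every $x(0)$, every bounded input $v$ and every $k \geq 0$,
    \begin{equation}
        \label{eq:ISS}
        \|x(k)\| \leq \psi \big( \|x(0)\|, k \big) + \sigma \big( \|v\|_{\infty} \big), \qquad \|v\|_{\infty} := \sup_{j \geq 0} \|v(j)\| .
    \end{equation}
\end{definition}
Here a $\mathcal{K}$--function is continuous, strictly increasing and zero at zero, and a $\mathcal{KL}$--function is a $\mathcal{K}$--function in its first argument and decreases to zero in its second. We only need $\psi(s,k) = C \mu^k s$ and $\sigma(s) = C s$, with $C > 0$ and $0 < \mu < 1$.

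\subsection{Problem statement}
\label{sec:Problem}
The proof in~\cite{Bolderman2023} substitutes all of~\eqref{eq:StateSpace} into $x^T P x$. Three cross terms appear in turn, and each is removed by completing a square, with weights governed by $\beta$, $\beta_1$ and $\beta_2$. Only $\beta$ occurs in the final condition. The other two serve to separate the reference from the state, and must be taken small enough to preserve the decrease. The outcome is a dissipation inequality, from which~\eqref{eq:ISS} follows by~\cite[Lemma~3.5]{Jiang2001}. Applying the triangle inequality to every term of~\eqref{eq:StateSpace} would avoid this work, but it loses part of the stability margin, see Sec.~\ref{sec:Shift}.

\emph{The question is therefore whether~\eqref{eq:ISS} can be reached directly, with no auxiliary parameters, for every controller that satisfies the condition of~\cite{Bolderman2023}.}

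\section{Input--to--state stability from a norm estimate}
\label{sec:Stability}
The hypotheses are those of Remark~4.1 and Assumptions~4.1 and~4.2 in~\cite{Bolderman2023}.

\begin{assumption}
\label{as:Lipschitz}
    There are $K_r \in \mathbb{R}^m$ and $K_u \in \mathbb{R}^n$ such that, for all $v, v', x, x'$,
    \begin{equation}
        \label{eq:Lipschitz}
        | f(v,x) - f(v',x') | \leq K_r^T |v - v'| + K_u^T |x - x'| .
    \end{equation}
\end{assumption}
A layer with weight matrix $W$ and $1$--Lipschitz activation functions turns an input difference $z$ into an output difference bounded entrywise by $|W|\,|z|$. For such a NN with weights $W_1, \ldots, W_{L+1}$, one may thus take $[K_r^T, K_u^T] = |W_{L+1}| \cdots |W_1|$.

\begin{assumption}
\label{as:Origin}
    The NN satisfies $f(0,0) = 0$.
\end{assumption}

\begin{assumption}
\label{as:Lyapunov}
    A symmetric matrix $P \succ 0$ is given for which $Q := P - A^T P A \succ 0$.
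\end{assumption}
Such a matrix exists precisely when the physical model is stable, i.e., when $A$ is Schur. We abbreviate
\begin{equation}
    \label{eq:Scalars}
    \lambda := \lambda_{\min}(Q), \quad p := B^T P B, \quad a := \|A^T P B\|, \quad \kappa := \|K_u\| ,
\end{equation}
and define a margin, a rate and a gain by
\begin{equation}
    \label{eq:Constants}
    \delta := \lambda - 2 a \kappa - p \kappa^2, \quad
    \rho := \sqrt{1 - \frac{\delta}{\lambda_{\max}(P)}}, \quad
    \gamma := \sqrt{p} \, \big( \|\theta_r\| + \|K_r\| \big).
\end{equation}
The rate $\rho$ is real, because $Q \preceq P$ gives $\delta \leq \lambda \leq \lambda_{\max}(P)$.

\begin{theorem}[ISS with explicit rate and gain]
\label{th:ISS}
    Let Assumptions~\ref{as:Lipschitz}--\ref{as:Lyapunov} hold, and suppose that, for some $\beta > 0$,
    \begin{equation}
        \label{eq:Condition}
        K_u^T K_u < \frac{(1-\beta) \lambda}{c_{\beta}}, \qquad
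        c_{\beta} := B^T P \Big( I + \frac{1}{\beta \lambda} A A^T P \Big) B .
    \end{equation}
    Then $\rho < 1$, and every solution of~\eqref{eq:StateSpace} with bounded input satisfies
    \begin{equation}
        \label{eq:Bound}
        \|x(k)\|_P \leq \rho^k \|x(0)\|_P + \frac{\gamma}{1-\rho} \|v\|_{\infty}, \qquad k \geq 0 .
    \end{equation}
    In particular,~\eqref{eq:StateSpace} is ISS.
\end{theorem}
\begin{proof}
    See~\ref{app:Theorem}.
\end{proof}

The last assertion is~\cite[Theorem~4.1]{Bolderman2023}. Of the three completed squares described in Sec.~\ref{sec:Problem}, the first survives as the arithmetic--geometric mean inequality for two numbers. The other two disappear, along with $\beta_1$ and $\beta_2$, because the reference never enters a square. A geometric series takes the place of the Lyapunov theorem.

\begin{remark}
    The general results on contraction and robustness mentioned in Sec.~\ref{sec:Introduction} would not shorten the argument. Their hypotheses, contraction or exponential stability of the unforced system, must still be deduced from~\eqref{eq:Condition}. That deduction is~\eqref{eq:Step1} and~\eqref{eq:Step2}, after which only the triangle inequality and a geometric series remain.
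\end{remark}

\begin{remark}
    The quadratic ISS--Lyapunov function $V(x) = x^T P x$ of~\cite{Bolderman2023} is recovered as well. Squaring the one--step bound~\eqref{eq:Step3} and using convexity of the square gives $V(x(k+1)) \leq \rho V(x(k)) + \gamma^2 \|v(k)\|^2 / (1-\rho)$.
\end{remark}

The proof uses~\eqref{eq:Condition} only through $\delta > 0$. The two requirements are in fact equivalent, so that the test can be stated without $\beta$.

\begin{proposition}[Closed--form threshold]
\label{prop:Threshold}
    Under Assumption~\ref{as:Lyapunov}, condition~\eqref{eq:Condition} holds for some $\beta > 0$ if and only if
    \begin{equation}
        \label{eq:Threshold}
        \|K_u\| < \kappa^* := \frac{\lambda}{a + \sqrt{a^2 + p \lambda}} .
    \end{equation}
\end{proposition}
\begin{proof}
    See~\ref{app:Threshold}.
\end{proof}

For $a > 0$, this agrees with the optimal $\beta$ found by differentiation in~\cite{Bolderman2023}, which equals $a \kappa^* / \lambda$ in our notation. Next, since $\rho$ and $\gamma$ depend on the NN only through $K_r$ and $K_u$, the estimate can be centred on any solution.

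\begin{proposition}[Incremental ISS]
\label{prop:Incremental}
    Let Assumptions~\ref{as:Lipschitz} and~\ref{as:Lyapunov} hold, and let~\eqref{eq:Condition} hold for some $\beta > 0$. Then any two solutions $x$, $x'$ of~\eqref{eq:StateSpace} with bounded inputs $v$, $v'$ satisfy, for all $k \geq 0$,
    \begin{equation}
        \label{eq:Incremental}
        \|x(k) - x'(k)\|_P \leq \rho^k \|x(0) - x'(0)\|_P + \frac{\gamma}{1-\rho} \|v - v'\|_{\infty} .
    \end{equation}
\end{proposition}
\begin{proof}
    See~\ref{app:Incremental}.
\end{proof}

Hence, for a given reference, the controller forgets its initialization at an exponential rate. The corresponding passage from ISS to incremental ISS for autoregressive NN models without a physical layer is~\cite[Theorem~8]{Bonassi2021}.

\section{Analytical validation}
\label{sec:Validation}
\subsection{First--order controller}
\emph{\textbf{Controller:}} let $n = 1$, $A = \theta_u \in [0,1)$ and $P = 1$, so that $\lambda = 1 - \theta_u^2$, $p = 1$ and $a = \theta_u$.

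\emph{\textbf{Results:}} we find $\rho = \theta_u + \kappa$ and $\kappa^* = 1 - \theta_u$. Take $f(v,x) = \kappa x$, $K_r = 0$, a unit vector $\theta_r$ and the constant input $v(k) = \theta_r$. Then $\gamma = 1$ and $x(k+1) = \rho x(k) + 1$. For $\kappa < \kappa^*$ the state converges to $1/(1-\rho)$ at rate $\rho$, and for $\kappa = \kappa^*$ it is unbounded. In this example the rate, the asymptotic gain and the threshold are all exact.

\subsection{Controller with recursion in the neural layer only}
\label{sec:Shift}
\emph{\textbf{Controller:}} let $n \geq 2$, $\theta_u = 0$ and $P = \textup{diag}(n, n-1, \ldots, 1)$, so that $Q = I$, $p = n$ and $a = 0$.

\emph{\textbf{Results:}} we find $\kappa^* = 1/\sqrt{n}$, the same dependence on the memory length as in~\cite[Theorem~4]{Bonassi2021}. This threshold on $\|K_u\|$ cannot be raised. Indeed, $f(v,x) = (x_1 + \cdots + x_n)/n$ satisfies~\eqref{eq:Lipschitz} with $\kappa = 1/\sqrt{n}$, and makes $[1, \ldots, 1]^T$ an equilibrium for $v = 0$.

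The example also explains why $f(0,x)$ is kept inside the square. Removing it by the triangle inequality would bound the next state by $\|Ax\|_P + \sqrt{p} \, \kappa \|x\|$. At $x = B$ this equals $\sqrt{n-1} + \sqrt{n} \, \kappa$, which is below $\|x\|_P = \sqrt{n}$ only if $\kappa < 1 - \sqrt{1 - 1/n} \leq 1/n$. That shortcut would lose at least a factor $\sqrt{n}$ here.

\section{Conclusions}
\label{sec:Conclusions}
We gave a direct proof of the ISS theorem of Bolderman et al.\ for PGNN feedforward controllers with a stable linear physical model, under its original hypotheses. The proof consists of the arithmetic--geometric mean inequality, one expansion of a quadratic form at zero reference, and the triangle inequality followed by a geometric series. It certifies the same controllers as the original theorem, and provides for each of them an explicit rate, a linear gain and incremental ISS.

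\appendix

\section{Proof of Theorem~\ref{th:ISS}}
\label{app:Theorem}
\begin{proof}
    Since $c_{\beta} = p + a^2/(\beta \lambda) > 0$, condition~\eqref{eq:Condition} is the first inequality in
    \begin{equation}
        \label{eq:Step1}
        \lambda > p \kappa^2 + \beta \lambda + \frac{a^2 \kappa^2}{\beta \lambda} \geq p \kappa^2 + 2 a \kappa ,
    \end{equation}
    and the second is the arithmetic--geometric mean inequality. Thus $\delta > 0$ and $\rho < 1$.

    Fix $k$, write $x = x(k)$ and $v = v(k)$, and split~\eqref{eq:StateSpace} as
    \[
        x(k+1) = (Ax + Bw) + Bd, \qquad w := f(0,x), \quad d := \theta_r^T v + f(v,x) - f(0,x) .
    \]
    By Assumptions~\ref{as:Lipschitz} and~\ref{as:Origin} and the Cauchy--Schwarz inequality, $|w| \leq \kappa \|x\|$ and $\|Bd\|_P = \sqrt{p} \, |d| \leq \gamma \|v\|$. Using $A^T P A = P - Q$, then $|B^T P A x| \leq a \|x\|$, and finally~\eqref{eq:Norms}, we get
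    \begin{equation}
        \label{eq:Step2}
        \begin{split}
        \|Ax + Bw\|_P^2 &= \|x\|_P^2 - x^T Q x + 2 w B^T P A x + p w^2 \\
        &\leq \|x\|_P^2 - (\lambda - 2 a \kappa - p \kappa^2) \|x\|^2 \leq \rho^2 \|x\|_P^2 .
        \end{split}
    \end{equation}
    The triangle inequality now gives
    \begin{equation}
        \label{eq:Step3}
        \|x(k+1)\|_P \leq \rho \|x(k)\|_P + \gamma \|v(k)\| .
    \end{equation}
    Iterating and summing the geometric series yields~\eqref{eq:Bound}, which implies~\eqref{eq:ISS} by~\eqref{eq:Norms}.
\end{proof}

\section{Proof of Proposition~\ref{prop:Threshold}}
\label{app:Threshold}
\begin{proof}
    The function $s \mapsto p s^2 + 2 a s$ is strictly increasing for $s \geq 0$ and equals $\lambda$ at $s = \kappa^*$. Hence~\eqref{eq:Threshold} is equivalent to $\delta > 0$, which follows from~\eqref{eq:Condition} by~\eqref{eq:Step1}. Conversely, let $\delta > 0$. Choose $\beta = a \kappa / \lambda$ if $a \kappa > 0$, and $\beta = \delta / (2 \lambda)$ if $a \kappa = 0$. The middle expression in~\eqref{eq:Step1} then equals $\lambda - \delta$ or $\lambda - \delta/2$, respectively, so~\eqref{eq:Condition} holds.
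\end{proof}

\section{Proof of Proposition~\ref{prop:Incremental}}
\label{app:Incremental}
\begin{proof}
    By~\eqref{eq:Step1}, $\rho < 1$. Put $z := x - x'$ and $s := v - v'$. For fixed $k$, the function
    \[
        f_k(\eta, \xi) := f \big( v'(k) + \eta, x'(k) + \xi \big) - f \big( v'(k), x'(k) \big)
    \]
    vanishes at the origin and satisfies~\eqref{eq:Lipschitz} with the same $K_r$ and $K_u$. Subtracting the two state equations gives
    \[
        z(k+1) = A z(k) + B \Big( \theta_r^T s(k) + f_k \big( s(k), z(k) \big) \Big) .
    \]
    The one--step bound~\eqref{eq:Step3}, applied with $f_k$ in place of $f$, reads $\|z(k+1)\|_P \leq \rho \|z(k)\|_P + \gamma \|s(k)\|$. Its constants do not depend on $k$, and iteration gives~\eqref{eq:Incremental}.
\end{proof}

\end{document}
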